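\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\sS{\mathsf{S}}
\def\sI{\mathsf{I}}
\def\sR{\mathsf{R}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\cU{\mathcal{U}}
\def\cR{\mathcal{R}}
\def\OPT{\mathrm{OPT}}
\def\one{\mathbf{1}}
\allowdisplaybreaks

\title{Bounding the Price of Distrust in Infectious Disease Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-population mean field game of Liu, Yang, Larsen, Martinez and Dayan{\i}kl{\i}, individuals choose their own socialization and vaccination levels, and only some of them follow public health guidelines. We bound what this partial trust can cost in an outbreak that starts from a common prevalence of at most one half and no immunity. The authority issues one constant guideline, asking infected followers to reduce their contacts. The resulting Nash equilibria are compared with an optimal planner who dictates the behavior of every susceptible individual but does not isolate the infected. Let $\theta$ be the share of transmission that the guideline removes. If mixing is uniform, groups differ only in authority perception, and immunity is permanent, then every equilibrium on every horizon costs at most $1/\theta$ times the optimum. If in addition an infection costs at least twice as much as isolating for the whole horizon, the worst-case ratio is exactly $1/(\theta(2-\theta))$. Without followers it is infinite. For unequal groups with positive contact strengths, a common recovery rate, and a common waning rate no larger than the recovery rate, we prove a bound $A/\theta$, provided $\theta$ remains positive after a correction for uneven contacts. The constant $A$ depends only on a reproduction number and on the inequality between groups, and neither dependence can be removed.
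\end{abstract}

\section*{Introduction}
A public health guideline reaches only those who are willing to follow it. Everyone, follower or not, then adjusts to the lower risk, typically by socializing more and vaccinating less. Liu, Yang, Larsen, Martinez and Dayan{\i}kl{\i}~\cite{source} model this with a mean field game (MFG) whose groups differ in economic status and in their perception of authority. Their simulations suggest two lessons: guidelines should target infected individuals, and the share of followers is decisive. Simulations of a related model also favor targeting the infected~\cite{LDvacc}.

The available theory does not say how good such a policy is. Existence and uniqueness of the equilibrium are proved in~\cite{source} for short horizons, and the authority's optimization problem has been analyzed under the same restriction~\cite{LDstack}. The behavioral response cannot be treated as a small correction, since encouraging one form of protection can crowd out another and even raise prevalence~\cite{ACM}. It is therefore unclear whether a guideline that part of the population ignores can guarantee anything.

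In this work, we prove such a guarantee. We fix a guideline that concerns only infected followers and requires no knowledge of the costs, the horizon, or the state of the epidemic. We compare its equilibria with a fully informed planner who controls the socialization and vaccination of all susceptible individuals, while infected individuals keep their intrinsic behavior. We call the ratio of the two costs the \textit{price of distrust}.

Our main results show that the worst-case price has order $1/\theta$, where $\theta$ measures the transmission removed by the followers. In a uniformly mixing population with permanent immunity, whose groups differ only in authority perception, the price is at most $1/\theta$, and we find its exact worst case for severe diseases. The order $1/\theta$ persists with unequal groups and waning immunity, under Assumption~\ref{ass} below and with a constant depending on inequality and transmissibility. The bounds hold for every horizon and every equilibrium.

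\section*{Efficiency of Mean Field Equilibria}
The ratio of equilibrium cost to optimal cost is known as the price of anarchy. For MFGs~\cite{HMC,LL} it has been studied in linear-quadratic models~\cite{CGT}, and the corresponding cost gap has been estimated for diffusion models~\cite{CR}. For dynamic social distancing games it has been computed numerically~\cite{EHT,Cho,KG}, and it has been analyzed for one-time preventive investments on a network~\cite{BM}. We know of no earlier bound for a dynamic distancing and vaccination game that is uniform in the horizon, the initial prevalence, and the cost levels.

The form of our results comes from congestion games. Roughgarden and Tardos~\cite{RT} showed that selfish routing costs at most $1/\theta$ times the optimal routing of $1+\theta$ times as much traffic. Roughgarden~\cite{Rou} showed that controlling a share $\theta$ of the load on parallel links gives a ratio of at most $1/\theta$. Our comparison is of the first kind, with the followers supplying the advantage. However, those arguments are static. In an epidemic, a planner can act early, when individuals see no reason to, and the benefit persists through exponential growth. The planner may also let infections happen in order to build immunity. We handle both possibilities with a potential function that tracks how far the planner's prevalence lies below the equilibrium prevalence on a logarithmic scale.

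\section*{Model}
We use the model of~\cite{source}, with lighter notation.

\subsection*{Population Structure}
There are finitely many groups $k\in[K]$, with proportions $m^k>0$ summing to one. Each group consists either of \textit{followers} or of \textit{indifferents}. Economic status enters through group-specific parameters.

\subsection*{Infection States, Controls, and Transitions}
Let $S^k_t$ and $I^k_t$ be the susceptible and infected proportions of group $k$ at time $t\in[0,T]$. The rest of the group is recovered. A susceptible individual chooses a socialization level $\alpha^k_t\in[0,1]$ and a vaccination rate $v^k_t\ge0$, both bounded and measurable. In the notation of~\cite{source}, $v^k=\kappa^k\nu^k$. If infected individuals of group $l$ socialize at level $a^l$, then
\begin{equation}\label{eq:forward}
\begin{aligned}
\dot S^k&=-j^k-v^kS^k+\eta(1-S^k-I^k), & \dot I^k&=j^k-\gamma I^k,\\
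j^k&=\beta^k\alpha^kZ^kS^k, & Z^k&=\textstyle\sum_l w(k,l)\,m^la^lI^l .
\end{aligned}
\end{equation}
Here $\beta^k$ is the base transmission rate, $w(k,l)\in(0,1]$ is the contact strength, $\gamma$ is the recovery rate, and $\eta\in[0,\gamma]$ is the waning rate. Every group starts with prevalence $I_0\in(0,1/2]$ and with $S_0=1-I_0$.

\subsection*{Public Health Policy and Individual Objectives}
Infected indifferents socialize at their intrinsic level $\xi\in(0,1]$. The authority recommends a constant level $\lambda\in[0,\xi]$ to infected followers and restricts nobody else. In the notation of~\cite{source}, this is the adaptive guideline $\lambda^{k,\sI}=\lambda$, $\lambda^{k,\sS}=\lambda^{k,\sR}=1$.

Infected and recovered individuals cannot influence their own transitions, so they choose their target levels and pay no deviation cost. Thus $a^k=\lambda$ for followers and $a^k=\xi$ for indifferents. The remaining cost is
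\begin{equation}\label{eq:cost}
J^k=\int_0^T\Big[c^k(1-\alpha^k)^2S^k+b^k(v^k)^2S^k+c^k_{\sI}I^k\Big]dt,
\end{equation}
where $c^k=c^k_\lambda$ weighs lost socialization, $b^k=c^k_\nu/(\kappa^k)^2$ weighs vaccination, and $c^k_{\sI}$ is the treatment cost. The social cost is $J=\sum_km^kJ^k$.

\subsection*{Equilibrium Notion and Planner Benchmark}
Controls form a \textit{Nash equilibrium} if each $(\alpha^k,v^k)$ minimizes $J^k$ when $Z^k$ is held fixed at the path that these controls generate.

A \textit{plan} is any choice of $(\alpha^k,v^k)_{k\in[K]}$ in the population without the guideline, that is, with $a^k=\xi$ for all $k$. We write $\OPT$ for the infimum of the social cost over all plans. The price of distrust of an equilibrium is $J/\OPT$.

Let $\overline w$ and $\underline w$ be the largest and smallest contact strengths. The \textit{effective trust} $\theta$ and the reproduction number bound $\cR$ are
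\begin{equation}\label{eq:theta}
\theta=1-s,\qquad s=\frac{\overline w}{\underline w}\cdot\frac{\sum_km^k\beta^ka^k}{\xi\sum_km^k\beta^k},\qquad
\cR=\max\Big\{1,\ \frac{\overline w}{\gamma}\sum_km^k\beta^ka^k\Big\}.
\end{equation}
The \textit{inequality index} $\Lambda\ge1$ is the largest ratio of maximum to minimum among the five families $(\beta^k)$, $(c^k)$, $(b^k)$, $(c^k_{\sI})$ and $(w(k,l))$. When $\Lambda=1$ and followers have total share $f$, we have $\theta=f(1-\lambda/\xi)$. With complete isolation, $\theta$ is then the share of followers.

\section*{Results and Discussion}
Formal statements and all proofs are in the Supporting Information (SI).

\subsection*{Equilibrium Characterization}
Let $u^k$ be the value function of group $k$, and set $E^k=u^k(\sS)-u^k(\sR)$ and $F^k=u^k(\sI)-u^k(\sR)$. Equilibria exist on every horizon (Proposition~\ref{prop:basic}). They are the solutions of~\eqref{eq:forward} together with
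\begin{equation}\label{eq:backward}
\begin{aligned}
\alpha^k&=\Big(1-\frac{\beta^kZ^k(F^k-E^k)}{2c^k}\Big)_+, &
-\dot E^k&=c^k\big(1-(\alpha^k)^2\big)-\frac{(E^k)^2}{4b^k}-\eta E^k,\\
v^k&=\frac{E^k}{2b^k}, &
-\dot F^k&=c^k_{\sI}-\gamma F^k-\eta E^k,\qquad E^k_T=F^k_T=0 .
\end{aligned}
\end{equation}
This is the forward-backward system of~\cite{source}, with the constraint $\alpha^k\ge0$ made explicit.

\subsection*{Effects of Authority Perception}
Suppose that $\Lambda=1$, $\eta=0$ and $\theta>0$. Theorem~\ref{thm:hom} shows that every equilibrium satisfies
\[
J\le\frac{\OPT}{\theta}.
\]
Call the disease \textit{severe} if $c_{\sI}(1-e^{-\gamma T})/\gamma\ge2cT$. This means that an infection at time $0$ costs at least twice as much as complete isolation until time $T$. For severe diseases the bound improves to
\[
J\le\frac{\OPT}{\theta(2-\theta)},
\]
and this constant is optimal for every $\theta\in(0,1)$. At $\theta=0$ the ratio is unbounded (Theorem~\ref{thm:lower}).

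For illustration, $48.4\%$ of the classified respondents in the survey of~\cite{source} are followers. With that share and $\lambda=0$, the two constants are about $2.07$ and $1.36$. These figures already include all free-riding and all vaccination that the guideline crowds out.

\subsection*{Effects of Economic Status and Waning Immunity}
Now allow any $\Lambda\ge1$ and $\eta\in[0,\gamma]$, and suppose that $\theta>0$. Theorem~\ref{thm:gen} shows that every equilibrium satisfies
\[
J\le\frac{A(\Lambda,\cR)}{\theta}\,\OPT .
\]
The constant is independent of the horizon, the initial prevalence, the waning rate, the number and sizes of the groups, and the relative weights of distancing, vaccination and treatment. The theorem bounds the avoidable cost of each group separately, so it also covers small disadvantaged groups. When $\eta=0$, the constant depends on $\Lambda$ alone. The calibration of~\cite{source} satisfies the hypotheses, with $\theta\approx0.09$ for $\lambda=0.6$ and $\theta\approx0.42$ for $\lambda=0$.

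Both arguments of $A$ are needed (Theorem~\ref{thm:lower}). Under extreme inequality, a planner can cheaply restrict a group that has no private reason to be careful. With waning immunity and very high transmissibility, moderate early vaccination can be far cheaper than the repeated late vaccination chosen in equilibrium.

\subsection*{Comparison with Strict Guidelines}
Consider an enforced blanket restriction, which multiplies everyone's intrinsic contacts by a common factor $\alpha_t$ regardless of infection state, combined with any vaccination schedule. It produces the same epidemic as the plan with susceptible socialization $\alpha_t^2$. Since $(1-\alpha^2)^2\le4(1-\alpha)^2$, its cost~\eqref{eq:cost} is at least $\OPT/4$. Hence the bounds above, multiplied by four, also hold against the best blanket restriction that everyone obeys.

\subsection*{Discussion}
The results give a mathematical basis for the two lessons of~\cite{source}. A constant guideline aimed at the infected competes with an optimized, time-dependent plan for the susceptible. Its worst-case performance is governed by trust, and the first gains in trust improve the guarantee the most.

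The results have limitations. First, the planner does not isolate the infected. Against a planner who can isolate all of them, no bound of this kind holds for any $\theta<1$ (Theorem~\ref{thm:lower}). Second, as in~\cite{source}, followers pay nothing for complying. Charging infected followers $(\xi-\lambda)^2$ per unit time in the social cost multiplies our upper bounds by at most $1+(\xi-\lambda)^2/\min_kc^k_{\sI}$. Third, the constant $A$ is large and has not been optimized, and the factor $\overline w/\underline w$ in~\eqref{eq:theta} excludes weak guidelines on very uneven networks. Finally, for $\Lambda=1$ and $\eta=0$ without the severity condition, we locate the worst-case price only between $1/(\theta(2-\theta))$ and $1/\theta$.

\appendix
\section*{Supporting Information}

\section{Equilibria and Plans}\label{sec:prelim}

\begin{assumption}\label{ass}
All groups share the rates $\gamma>0$ and $\eta\in[0,\gamma]$ and the initial state $I_0\in(0,1/2]$, $S_0=1-I_0$. The parameters $\beta^k,c^k,b^k,c^k_{\sI},w(k,l)$ and $\xi$ are positive, $0\le\lambda\le\xi$, and $a^k>0$ for at least one group.
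\end{assumption}

Integrals without limits are over $[0,T]$, and differential inequalities hold almost everywhere. We often use that a Lipschitz function has zero derivative almost everywhere on its zero set. Define
\[
\iota_t=I_0e^{-\gamma t},\qquad C^k_t=\frac{c^k_{\sI}}{\gamma}\big(1-e^{-\gamma(T-t)}\big),\qquad J^k_0=I_0C^k_0,\qquad J_0=\sum_km^kJ_0^k .
\]
The decreasing function $C^k_t$ is the treatment cost of an infection at time $t$, and $J_0$ is the unavoidable cost of the initial infections. For any controls, $I^k\ge\iota$ and
\begin{equation}\label{eq:treat}
\int c^k_{\sI}I^k=J^k_0+\int C^kj^k .
\end{equation}
For $x\ge0$, let $\cH_c(x)=\min_{\alpha\in[0,1]}\{c(1-\alpha)^2+\alpha x\}$. The minimizer is $\alpha=(1-x/(2c))_+$, and $\cH_c(x)=c(1-\alpha^2)\le\min\{c,x\}$. This function is nondecreasing in $c$ and $x$, and $\cH_{\delta c}(\delta x)=\delta\cH_c(x)$ for $\delta>0$. We set $\cH_c(x)=0$ for $x<0$.

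\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass}, an equilibrium exists for every $T$. The equilibria are the solutions of~\eqref{eq:forward} and~\eqref{eq:backward}. They satisfy $0\le E^k\le F^k$ and $C^k/2\le F^k\le C^k$, and
\begin{equation}\label{eq:value}
J^k-J^k_0\le S_0E^k_0+\eta\int E^k .
\end{equation}
If $\eta=0$, then $F^k=C^k$ and~\eqref{eq:value} is an equality.
\end{proposition}

\begin{proof}
Fix a continuous $Z^k\ge0$ and drop the index. Solve backward from zero the equation for $F$ and
\[
-\dot E=\cH_c\big(\beta Z(F-E)\big)-E^2/(4b)-\eta E .
\]
The first term is nonnegative, so $E\ge0$ and hence $F\le C\le c_{\sI}/\gamma$. Then $-\frac{d}{dt}(F-E)\ge-\beta Z(F-E)_+$, so $F\ge E$. It follows that $-\dot F\ge c_{\sI}-2\gamma F$, which gives $F\ge C/2$. In particular, the solution exists on all of $[0,T]$.

The functions $u_t(\sR)=\eta\int_t^TE$, $u(\sS)=u(\sR)+E$ and $u(\sI)=u(\sR)+F$ solve the Hamilton--Jacobi--Bellman equation, with the minimizers $(\alpha,v)$ of~\eqref{eq:backward}. Differentiate the expectation of $u$ along any other strategy $(\alpha',v')$, with susceptible probability $S'>0$. This shows that its cost exceeds $S_0u_0(\sS)+I_0u_0(\sI)$ by at least $\int S'[c(\alpha'-\alpha)^2+b(v'-v)^2]$. So $(\alpha,v)$ is the unique best response. Its cost is $S_0E_0+I_0F_0+\eta\int E$, which gives~\eqref{eq:value}.

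Finally, map $Z$ to the best responses, then to $(S,I)$, and then to the resulting aggregate. This is a continuous self-map of $C([0,T];[0,1]^K)$ with uniformly Lipschitz image. Schauder's theorem gives a fixed point.
\end{proof}

\paragraph{Aggregating a plan.}
Fix an equilibrium and a plan, and mark the quantities of the plan with a star. From now on, $c,b,\beta,C$ denote the minima over $k$ of $c^k,b^k,\beta^k,C^k$. Let $\omega^k\propto m^k\beta^k$ and $\pi^k\propto m^k\beta^ka^k$ be probability vectors. Define $S^*,\alpha^*,v^*,j^*,\tilde I$ by
\[
\big(S^*,\ \alpha^*S^*,\ v^*S^*,\ j^*,\ \tilde I\big)=\sum_k\omega^k\big(S^{*k},\ \alpha^{*k}S^{*k},\ v^{*k}S^{*k},\ j^{*k},\ I^{*k}-\iota\big).
\]
Then $S^*>0$ and
\begin{equation}\label{eq:plan}
\dot S^*=-j^*-v^*S^*+\eta(1-\iota-\tilde I-S^*),\qquad \tilde I_t=\int_0^te^{-\gamma(t-\tau)}j^*_\tau\,d\tau .
\end{equation}
Since $\omega^k\le\Lambda m^k$, Jensen's inequality and~\eqref{eq:treat} give
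\begin{equation}\label{eq:P}
P:=\int\big[cS^*(1-\alpha^*)^2+bS^*(v^*)^2+Cj^*\big]\le\Lambda(J^*-J_0).
\end{equation}
Since $C$ decreases and $\eta\le\gamma$, we also have
\begin{equation}\label{eq:Itilde}
\eta\int C\tilde I\le\int Cj^*\le P .
\end{equation}

\paragraph{The planner's lead.}
Set
\[
Y=\sum_km^ka^kI^k,\quad Y^*=\xi\sum_km^kI^{*k},\quad \bar\beta=\underline w\,\xi\sum_km^k\beta^k,\quad \bar\alpha=\sum_k\pi^k\alpha^k,\quad z=\beta\underline wY .
\]
Then $z\le\beta^kZ^k\le\Lambda^2z$. If $N$ is any function with $N\ge S^k$ for all $k$, then~\eqref{eq:forward} gives
\begin{equation}\label{eq:growth}
\dot Y/Y\le s\bar\beta\bar\alpha N-\gamma,\qquad \dot Y^*/Y^*\ge\bar\beta\alpha^*S^*-\gamma .
\end{equation}
Define the \textit{lead} of the planner and the set on which it is positive by
\[
X_t=\frac1{\bar\beta}\Big(\log\frac{Y_t}{Y_0}-\log\frac{Y^*_t}{Y^*_0}\Big)_+,\qquad \cL=\{t:X_t>0\}.
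\]
Since $Y_0\le Y_0^*$, we have $Y\le Y^*$ outside $\cL$. Therefore
\begin{equation}\label{eq:lead}
\dot X\le s\bar\alpha N-\alpha^*S^*\ \text{ on }\cL,\qquad\qquad
\dot X=0\ \text{ and }\ j^*\ge z\alpha^*S^*\ \text{ outside }\cL .
\end{equation}
In words, the planner can build a lead only by keeping exposure below $s\bar\alpha N$. Without a lead, the planner's population faces at least the risk $z$.

\section{A Potential Function}

\begin{lemma}\label{lem:pot}
Let $s\in(0,1)$ and $q\in[1,2]$, with $q=1$ if $\eta>0$. Let $E\ge0$, $N>0$ and $L\ge0$ be Lipschitz functions with $E_T=0$, $N_0=S_0$, $L_0=0$ and $qE\le C$. Let $H\ge0$ be measurable, and suppose that
\[
-\dot E\le H-\frac{E^2}{4b}-\eta E,\qquad \dot N\le-\frac{E}{2b}N+\eta(1-\iota-N).
\]
Suppose also that at almost every time one of the following holds:
\begin{itemize}
\item[(a)] $\dot L\le s\bar\alpha N-\alpha^*S^*$ and $H\le c(1-\bar\alpha^2)$;
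\item[(b)] $\dot L=0$ and $S^*H\le cS^*(1-\alpha^*)^2+(C-E)j^*$.
\end{itemize}
Then, with $\cG=\{L=0,\ S^*>sN\}$,
\[
(1-s^q)S_0E_0+\theta\eta\int_{\cG}(1-\iota)E\ \le\ P+\eta\int E\tilde I .
\]
\end{lemma}

\begin{proof}
Define
\[
\sigma=\frac{sN}{S^*},\qquad \phi=1-\sigma^q,\qquad Q=S^*E-2cL,\qquad \Psi=\phi_+Q_+ .
\]
The function $\Psi$ is Lipschitz, with $\Psi_0=(1-s^q)S_0E_0$ and $\Psi_T=0$. Let $p$ be the integrand of $P$. It suffices to prove
\begin{equation}\label{eq:goal}
\dot\Psi+p\ge\theta\eta(1-\iota)E\one_{\cG}-\eta E\tilde I .
\end{equation}
On $\{\Psi=0\}$ we have $\dot\Psi=0$ and $E\one_{\cG}=0$, so~\eqref{eq:goal} holds there.

On $\{\Psi>0\}$ we have $\sigma<1$ and $Q=\chi S^*E$ with $\chi\in(0,1]$. Write $v=E/(2b)$. The hypotheses and~\eqref{eq:plan} give
\begin{align*}
\dot\phi&\ge q\sigma^q\Big[v-v^*-\frac{j^*}{S^*}-\eta\Big(\frac{1-\iota}{N}-\frac{1-\iota-\tilde I}{S^*}\Big)\Big],\\
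\dot Q&\ge bS^*(v^2-2vv^*)-Ej^*-S^*H-2c\dot L+\eta E(1-\iota-\tilde I).
\end{align*}
Hence $\dot\Psi+p\ge T_1+T_2+T_3$, where
\begin{align*}
T_1&=bS^*\Big[\phi(v-v^*)^2+\sigma^q\big((v^*)^2-2q\chi v(v^*-v)\big)\Big],\\
T_2&=cS^*(1-\alpha^*)^2+\big[C-(\phi+q\chi\sigma^q)E\big]j^*-\phi S^*H-2c\phi\dot L,\\
T_3&=\eta E\big[(1-\sigma+\chi\sigma)(1-\iota-\tilde I)-\chi s(1-\iota)\big].
\end{align*}
In $T_3$ we used that $q=1$ whenever $\eta>0$.

\textit{Vaccination.} If $v^*\le v$, then clearly $T_1\ge0$. If $v^*>v$, then $T_1\ge0$ because $(v^*)^2\ge4v(v^*-v)$ and $2q\chi\le4$.

\textit{Distancing and infection.} Since $qE\le C$, the coefficient of $j^*$ in $T_2$ is at least $\phi(C-E)\ge0$. In case (b), this gives $T_2\ge0$ because $\phi\le1$. In case (a), put $y=1-\alpha^*$, so that $\dot L\le S^*(\sigma\bar\alpha-1+y)$. Then
\begin{align*}
T_2&\ge cS^*\big[y^2-\phi(1-\bar\alpha^2)-2\phi(\sigma\bar\alpha-1+y)\big]\\
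&=cS^*\big[(y-\phi)^2+\phi(\bar\alpha-\sigma)^2+\phi(\sigma^q-\sigma^2)\big]\ge0 .
\end{align*}

\textit{Waning.} Since $\chi\le1-\sigma+\chi\sigma\le1$, we have $T_3\ge\eta E[\chi\theta(1-\iota)-\tilde I]$. On $\cG$ we have $\chi=1$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Groups That Differ Only in Authority Perception}

\begin{theorem}\label{thm:hom}
Suppose that Assumption~\ref{ass} holds with $\Lambda=1$, $\eta=0$ and $\theta>0$. Let
\[
q=\min\big\{2,\ \max\{1,\,C_0/(cT)\}\big\}.
\]
Then every Nash equilibrium satisfies
\[
J-J_0\le\frac{\OPT-J_0}{1-(1-\theta)^q}.
\]
In particular, $J\le\OPT/\theta$. If $C_0\ge2cT$, then $J\le\OPT/(\theta(2-\theta))$.
\end{theorem}

\begin{proof}
All groups solve the same individual problem, so they share $S$, $E$ and $\alpha=\bar\alpha$. Moreover, $\beta^kZ^k=z$ and $F^k=C$.

We first check that $qE\le C$. For $q=1$ this is part of Proposition~\ref{prop:basic}. For $q>1$, note that $E_t\le c(T-t)$ by~\eqref{eq:backward}, while concavity of $C$ gives $C_t\ge C_0(T-t)/T\ge qc(T-t)$.

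Fix a plan and apply Lemma~\ref{lem:pot} with $N=S$, $L=X$ and $H=c(1-\alpha^2)=\cH_c(z(C-E))$. By~\eqref{eq:lead}, case (a) holds on $\cL$. Outside $\cL$, the definition of $\cH_c$ gives $H\le c(1-\alpha^*)^2+\alpha^*z(C-E)$, and~\eqref{eq:lead} then gives case (b). By~\eqref{eq:value} and~\eqref{eq:P},
\[
(1-s^q)(J-J_0)=(1-s^q)S_0E_0\le P\le J^*-J_0 .
\]
Taking the infimum over plans completes the proof.
\end{proof}

\section{Unequal Groups and Waning Immunity}

\begin{theorem}\label{thm:gen}
Suppose that Assumption~\ref{ass} holds and $\theta>0$. There is a constant $A\ge1$, depending only on $\Lambda$ and $\cR$, such that every Nash equilibrium satisfies
\[
J^k-J^k_0\le\frac A\theta\,(\OPT-J_0)\qquad\text{for all }k\in[K].
\]
In particular, $J\le A\cdot\OPT/\theta$. If $\eta=0$, the constant can be chosen to depend only on $\Lambda$.
\end{theorem}

With waning immunity, the equilibrium cost~\eqref{eq:value} contains the term $\eta\int E^k$, and Lemma~\ref{lem:pot} controls such a term only on $\cG$. Steps 2 to 4 below provide the estimates for the remaining times. At those times the planner either maintains extra immunity or holds a lead, and has to pay for it.

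\begin{proof}
Fix a plan. We write $x\lesssim y$ if $x$ is at most $y$ times a constant that depends only on $\Lambda$ and $\cR$. The constants $A_1,\dots,A_4\ge1$ are of this kind. Let $\delta=1/(4\Lambda^3)$.

\par\medskip\noindent\textbf{Step 1 (A common scale for all groups).}
Let $G$ solve
\begin{equation}\label{eq:G}
-\dot G=\cH_c\big(z(C-G)\big)-\frac{G^2}{4b}-\eta G,\qquad G_T=0,
\end{equation}
and put $g=G/(2b)$. Scalar comparison gives $0\le G\le C$ and $G\le2\sqrt{bc}$. The latter bound says that $bg^2\le c$.

Each of $G$ and the $E^k$ solves an equation
\[
-\dot E_i=\cH_{c_i}\big(z_i(F_i-E_i)\big)-E_i^2/(4b_i)-\eta E_i
\]
with $0\le E_i\le F_i$, $F_i\in[C/2,\Lambda C]$, $z_i\in[z,\Lambda^2z]$, $c_i\in[c,\Lambda c]$ and $b_i\in[b,\Lambda b]$. Take two of these equations, labeled $1$ and $2$. Then $F_2-\delta E_1\ge C/4$, so
\[
\delta\cH_{c_1}\big(z_1(F_1-E_1)\big)\le\cH_{c_2}(zC/4)\le\cH_{c_2}\big(z_2(F_2-\delta E_1)\big).
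\]
Also $\delta E_1^2/b_1\ge(\delta E_1)^2/b_2$. Thus $\delta E_1$ is a subsolution of the second equation, and $\delta E_1\le E_2$. We conclude that
\begin{equation}\label{eq:comp}
\delta G\le E^k\le G/\delta,\qquad v^k\ge\delta^2g .
\end{equation}
By~\eqref{eq:value} and~\eqref{eq:P}, it now suffices to prove
\begin{equation}\label{eq:target}
G_0+\eta\int G\lesssim P/\theta .
\end{equation}
Define $N$ and $n$ by
\[
\dot N=-\delta^2gN+\eta(1-\iota-N),\qquad \dot n=\eta(1-\iota-n),\qquad N_0=n_0=S_0 .
\]
Then $S^k\le N\le n\le1$ and $S^*\le n$. The function $n$ is nondecreasing, so $n\ge1/2$. In Steps 2 to 4 we assume that $\eta>0$.

\par\medskip\noindent\textbf{Step 2 (Equilibrium vaccination cannot surge).}
Let $\psi=\eta+g$ and $U_t=\max_{[t,T]}\psi$. We claim that
\begin{equation}\label{eq:quasi}
U\le A_1\psi .
\end{equation}
Fix $t_0$, and let $t_1$ be the first maximum point of $G$ on $[t_0,T]$. We may assume $t_1>t_0$. Then $t_1<T$ and $\dot G_{t_1}=0$. Suppose that $\dot Y_{t_1}<0$. Just before $t_1$, both $z$ and $C-G$ are then larger than at $t_1$, and $G$ is smaller. By~\eqref{eq:G} we get $\dot G\le0$ there, which contradicts the choice of $t_1$. Hence $\dot Y_{t_1}\ge0$, and~\eqref{eq:growth} gives $N_{t_1}\ge1/\cR$.

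By~\eqref{eq:G}, $\dot\psi=\dot g\le g^2/2+\eta g\le\psi^2/2$. With $\tau_1=2/\psi_{t_1}$, it follows that $\psi_{t_1-\tau}\ge2/(\tau_1+\tau)$ for $0\le\tau\le t_1$. Since $\dot N\le-\delta^2\psi N+\eta$, we obtain
\[
1/\cR\le N_{t_1}\le(1+\tau/\tau_1)^{-2\delta^2}+\eta\tau,\qquad 0\le\tau\le t_1 .
\]
Choose $M$ with $(1+M)^{-2\delta^2}=1/(2\cR)$. If $M\tau_1\le t_1$, the choice $\tau=M\tau_1$ gives $\psi_{t_1}\le4\cR M\eta\le4\cR M\psi_{t_0}$. Otherwise $t_1-t_0<M\tau_1$, and then $\psi_{t_1}\le(1+M)\psi_{t_0}$. This proves~\eqref{eq:quasi}.

We need two consequences. The first is
\begin{equation}\label{eq:window}
g_{t'}\le A_2g_t\qquad\text{for }t\le t'\le\min\{T,\,t+1/\eta\}.
\end{equation}
If $g_t\ge\eta$, this follows directly from~\eqref{eq:quasi}. If $g_t<\eta$, then $\dot g\le\psi g\le2A_1\eta g$ on $[t,T]$, and Gr\"onwall's inequality applies.

The second consequence is
\begin{equation}\label{eq:immune}
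\frac{n_t-N_t}{N_t}\ge\frac{g_t}{A_3\eta}\qquad\text{for }t\ge1/\eta .
\end{equation}
Indeed, $r=(n-N)/N\ge0$ satisfies
\[
\dot r=(1+r)\big[\delta^2g-\eta(1-\iota)r/n\big]\ge(1+r)(\delta^2g-2\eta r).
\]
On $[t-1/\eta,t]$ we have $\delta^2g\ge v_0:=\delta^2g_t/A_2$ by~\eqref{eq:window}. On this interval $\dot r\ge v_0/2$ whenever $r\le v_0/(4\eta)$. Therefore $r_t\ge v_0/(4\eta)$, which is~\eqref{eq:immune}.

\par\medskip\noindent\textbf{Step 3 (The planner pays to maintain immunity).}
Let $V=n-S^*$ and $W=\min\{b\eta V/S^*,\,C\}$. By~\eqref{eq:plan},
\[
\dot V=j^*+v^*S^*+\eta\tilde I-\eta V,\qquad V_0=0 .
\]
The function $\Gamma(t,x)=\int_0^x\min\{b\eta y/(n_t-y),\,C_t\}\,dy$ is nonnegative and nonincreasing in $t$. Hence $\int W\dot V\ge\Gamma(T,V_T)\ge0$. Moreover,
\[
Wv^*S^*\le bS^*(v^*)^2+\frac{W^2S^*}{4b}\le bS^*(v^*)^2+\frac{\eta WV}4 .
\]
Together with~\eqref{eq:Itilde}, these facts give $\frac34\eta\int WV\le2P$. Therefore
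\begin{equation}\label{eq:rho}
\rho:=cS^*(1-\alpha^*)^2+\eta WV\qquad\text{satisfies}\qquad\int\rho\le4P .
\end{equation}

\par\medskip\noindent\textbf{Step 4 (The planner pays to hold a lead).}
Write $e=\bar\alpha N$ and $e^*=\alpha^*S^*$. Let $\mu\ge0$ be bounded and nonincreasing. Since $X\ge0$ and $X_0=0$, integration by parts gives $\int\mu\dot X\ge0$. By~\eqref{eq:lead},
\begin{equation}\label{eq:abel}
\int_{\cL}\mu e^*\le\int_{\cL}\mu se .
\end{equation}
We use this with two choices of $\mu$.

First take $\mu_1=\min\{\theta c,\ \theta b\eta^2,\ \eta C\}$. Put $\zeta=n-e^*=S^*(1-\alpha^*)+V$. One of these two summands is at least $\zeta/2$, so
\[
\rho\ge\min\{c\zeta^2/4,\ b\eta^2\zeta^2/4,\ \eta C\zeta/2\}.
\]
It follows that $\mu_1(\zeta-\theta/4)\le16\rho$. Since $n-se\ge\theta n\ge\theta/2$, inequality~\eqref{eq:abel} yields
\begin{equation}\label{eq:low}
\int_{\cL}\mu_1(n-se)\le2\int_{\cL}\mu_1\Big(n-se-\frac\theta4\Big)\le2\int_{\cL}\mu_1\Big(\zeta-\frac\theta4\Big)\lesssim P .
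\end{equation}

Next let $A_4=32A_1A_3$ and $\cU=\{U>A_4\eta\}$. This set is empty or is an interval starting at $0$. On $\cU$, inequality~\eqref{eq:quasi} gives $U/(2A_1)\le g\le U$. Hence $bU\lesssim G\le C$ and $bU^2\lesssim c$ there. Put $\ell=4A_1A_3\eta/U$, so that $\ell\le1/8$ on $\cU$. Consider a time in $\cU$ at which $e^*\le\ell$.
\begin{itemize}
\item If $S^*\le2\ell$, then $V\ge1/4$ and $W\ge\min\{b\eta/(8\ell),C\}\gtrsim bU$.
\item If $S^*>2\ell$, then $\alpha^*\le1/2$ and $cS^*(1-\alpha^*)^2\ge c\ell/2\gtrsim\eta bU$.
\end{itemize}
In both cases $\rho\gtrsim\eta bU$. Thus the nonincreasing function $\mu_2=bU^2\one_{\cU}$ satisfies $\mu_2(\ell-e^*)_+\lesssim\rho$. By~\eqref{eq:abel} and~\eqref{eq:rho},
\[
\int_{\cL}\mu_2(\ell-se)\lesssim P .
\]
For $t\in\cU$ with $t\ge1/\eta$, inequality~\eqref{eq:immune} gives $se\le N\le\ell/2$. At these times $\mu_2(\ell-se)\gtrsim\eta G$. On the initial window $\mathcal I=[0,\min\{T,1/\eta\}]$, the equation for $N$ gives $\int_{\mathcal I}\delta^2gN\le2$. If $\cU$ is nonempty, it follows that
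\[
\int_{\mathcal I}\mu_2se\lesssim bU_0\int_{\mathcal I}gN\lesssim G_0 .
\]
Combining these estimates, we obtain
\begin{equation}\label{eq:high}
\eta\int_{(\cL\cap\cU)\setminus\mathcal I}G\lesssim P+G_0 .
\end{equation}

\par\medskip\noindent\textbf{Step 5 (Applying the potential function).}
Let $h=\sum_k\pi^k(1-(\alpha^k)^2)$ and $\bar E=\Lambda^{-1}\sum_k\pi^kE^k$. By~\eqref{eq:backward}, \eqref{eq:comp} and Jensen's inequality,
\[
h\le1-\bar\alpha^2,\qquad \delta^2G\le\bar E\le\min\{C,G/\delta\},\qquad
-\dot{\bar E}\le ch-\frac{\bar E^2}{4b}-\eta\bar E .
\]
If $\eta>0$ and the set $\{\mu_1=\theta c\}$ is nonempty, this set is an interval $[0,t_c]$, and $\eta C_{t_c}=\theta c$. In all other cases let $t_c=0$. Define
\[
\cL_0=\cL\cap[0,t_c),\qquad B_t=\int_t^Te^{-\eta(\tau-t)}c\,h_\tau\one_{\cL_0}(\tau)\,d\tau .
\]
If $\eta=0$, then $B=0$. If $\eta>0$, we use $h\le2(1-\bar\alpha)\le4(n-se)$ and~\eqref{eq:low}. In either case,
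\begin{equation}\label{eq:B}
B_0+\eta\int B=\int_{\cL_0}ch\lesssim P/\theta .
\end{equation}
Let $t_*$ be the last zero of $X$ in $[0,t_c]$. We apply Lemma~\ref{lem:pot} with $q=1$, the function $N$ of Step 1, and
\[
E=\delta^3(\bar E-B)_+,\qquad H=\delta^3ch\,(1-\one_{\cL_0}),\qquad L=X\one_{[t_*,T]} .
\]
The differential inequality for $E$ follows from the one for $\bar E$ where $E>0$, and it is trivial where $E=0$. The one for $N$ holds because $E/(2b)\le\delta^2g$. Also $E\le C/2$.

Case (a) holds on $\{L>0\}$ by~\eqref{eq:lead}. On $\{L=0\}$, either $t\in\cL_0$ or $t\notin\cL$. In the first situation $H=0$, so case (b) holds. In the second, we use $ch\le\cH_c(\Lambda^3zC)$ and~\eqref{eq:lead} to get
\[
S^*H\le\delta^3\big[cS^*(1-\alpha^*)^2+\Lambda^3Cj^*\big]\le cS^*(1-\alpha^*)^2+(C-E)j^*,
\]
which is again case (b). Since $1-\iota\ge S_0\ge1/2$, the lemma and~\eqref{eq:Itilde} give
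\begin{equation}\label{eq:good}
E_0+\eta\int_{\cG}E\le4P/\theta .
\end{equation}
We have $G\lesssim E+B$, so~\eqref{eq:B} and~\eqref{eq:good} give $G_0\lesssim P/\theta$. If $\eta=0$, this proves~\eqref{eq:target}, and $\cR$ has not been used.

\par\medskip\noindent\textbf{Step 6 (The remaining times).}
Let $\eta>0$. It remains to show that $\eta\int E\lesssim P/\theta$ on the complement of $\cG$. Recall that $E\le G$. The complement is covered by the following five sets.
\begin{enumerate}
\item \textit{The window $\mathcal I$.} By~\eqref{eq:window}, $\eta\int_{\mathcal I}G\le A_2G_0\lesssim P/\theta$.
\item \textit{Times outside $\mathcal I$ with $S^*\le sN$.} Here $V\ge\theta/2$, and $V/S^*\ge(n-N)/N\gtrsim g/\eta$ by~\eqref{eq:immune}. Thus $W\gtrsim G$ and $\theta\eta G\lesssim\rho$. We conclude by~\eqref{eq:rho}.
\item \textit{The set $(\cL\cap\cU)\setminus\mathcal I$.} Here~\eqref{eq:high} applies.
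\item \textit{The interval $(t_*,t_c]$.} It lies in $\cL$, and $H=0$ almost everywhere on it, so $E$ is nondecreasing there. Hence $\eta E\le\eta C_{t_c}=\mu_1$ and $\theta\eta E\le2\mu_1(n-se)$. We conclude by~\eqref{eq:low}.
\item \textit{Times $t>t_c$ in $\cL\setminus(\cU\cup\mathcal I)$.} Here $\mu_1$ equals $\eta C$ or $\theta b\eta^2$. In the first case, $\theta\eta G\le2\mu_1(n-se)$. In the second, $g\le A_4\eta$ and~\eqref{eq:immune} give $n-se\ge n-N\gtrsim g/\eta$. So again $\theta\eta G\lesssim\mu_1(n-se)$, and we conclude by~\eqref{eq:low}.
\end{enumerate}
Together with~\eqref{eq:B}, \eqref{eq:good} and $G\lesssim E+B$, this proves~\eqref{eq:target}. Taking the infimum over plans completes the proof.
\end{proof}

\begin{remark}
The adaptive guideline simulated in~\cite{source} also recommends a constant level $\lambda_{\sS}\in(0,1]$ to susceptible followers, whose distancing cost is then $c^k(\lambda_{\sS}-\alpha)^2$. Writing $\alpha=\lambda_{\sS}\alpha'$ replaces their equilibrium parameters $(c^k,\beta^k)$ by $(\lambda_{\sS}^2c^k,\lambda_{\sS}\beta^k)$. Take the minima $c$ and $\beta$ after this replacement, and keep the original $s$, $\bar\beta$, $\omega$ and $\pi$. Then~\eqref{eq:P}, \eqref{eq:growth} and~\eqref{eq:lead} remain valid. The proof therefore gives Theorem~\ref{thm:gen} for this guideline, with $\Lambda/\lambda_{\sS}^2$ in place of $\Lambda$.
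\end{remark}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Each of the following occurs, for all Nash equilibria at once, along a sequence of instances satisfying Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] For any fixed $\theta\in(0,1)$, with $\Lambda=1$, $\eta=0$ and severe diseases, $J/\OPT\to1/(\theta(2-\theta))$.
\item[(ii)] With no followers, $\Lambda=1$ and $\eta=0$, $J/\OPT\to\infty$.
\item[(iii)] In the instances of (i), the ratio of $J$ to the cost of isolating all infected individuals tends to infinity.
\item[(iv)] For any fixed $\theta\in(0,1)$, with $\eta=0$, fixed $\cR$ and $\Lambda\to\infty$, $J/\OPT\to\infty$.
\item[(v)] For any fixed $\theta\in(0,1)$, with $\eta=\gamma$, $\Lambda=1$ and $\cR\to\infty$, $J/\OPT\to\infty$.
\end{itemize}
\end{theorem}

Parts (i) to (iv) use the familiar regime in which voluntary distancing holds the reproduction number near one~\cite{Gans}.

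\begin{proof}
Throughout, $w\equiv1$, $\gamma=1$, $\lambda=0$, and followers have share $\theta$. We let $\varepsilon\to0$ with $T$ fixed, and then let $T\to\infty$. The terms $O(\varepsilon)$ and $o(1)$ refer to the first limit and are uniform over equilibria.

\par\medskip\noindent\textbf{Parts (i) to (iii).}
Fix $r\in(0,s)$. Let $\eta=0$, $c=1$, $b=c_{\sI}=1/\varepsilon$ and $\beta\xi=1/r$. The disease is severe for small $\varepsilon$. Put $x=\beta Z/(2\varepsilon)$ and choose $I_0$ so that $x_0=1-r/s$. Then $I_0\le2\varepsilon$.

Since $I=O(\varepsilon)$ and $E\le T$, we have $v=O(\varepsilon)$ and $S=1-O(\varepsilon)$. By~\eqref{eq:backward},
\[
\alpha=\big(1-x(1-e^{-(T-t)}-\varepsilon E)\big)_+\ge(1-x)_+ .
\]
Therefore $\dot x\ge x[(s/r)(1-x)_+S-1]$, and so $x\ge x_0-O(\varepsilon)$ on $[0,T]$. This gives $\alpha\le r/s+e^{-(T-t)}+O(\varepsilon)$, and
\begin{equation}\label{eq:Jlow}
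J\ge S_0E_0=\int(1-\alpha^2)-O(\varepsilon)\ge T(1-r^2/s^2)-3-O(\varepsilon).
\end{equation}
Now take the plan with $v^*=0$ and constant $\alpha^*=r'<r$. Its prevalence decays at rate at least $1-r'/r$, so
\[
\OPT\le T(1-r')^2+\frac2{1-r'/r}.
\]
Letting $\varepsilon\to0$, $T\to\infty$ and $r'\uparrow r$, we obtain instances with
\[
\liminf\frac J{\OPT}\ge\frac{1-r^2/s^2}{(1-r)^2}.
\]
For $s<1$ and $r=s^2$, the right side equals $1/(1-s^2)=1/(\theta(2-\theta))$. With Theorem~\ref{thm:hom}, this proves (i). For $s=1$, it equals $(1+r)/(1-r)$, and letting $r\uparrow1$ proves (ii). Isolating all infected individuals costs at most $I_0(c_{\sI}+\xi^2)\le4$, so~\eqref{eq:Jlow} also proves (iii).

\par\medskip\noindent\textbf{Part (iv).}
Start from the previous instance with $r=s^2$. Give a fraction $m\in(1-r,1)$ of the followers, and the same fraction of the indifferents, the parameters $c^k=c^k_{\sI}=\varepsilon$. All groups still satisfy $\alpha^k\ge(1-x)_+$ and $S^k=1-O(\varepsilon)$. Hence the lower bound in~\eqref{eq:Jlow} holds for the cost $J^k$ of each unchanged group.

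Consider the plan that isolates the susceptible members of the changed groups and does nothing else. Its prevalence decays at rate at least $1-(1-m)/r>0$. Its cost is at most $\varepsilon T+2/(1-(1-m)/r)$, so $J/\OPT\to\infty$. Here $\cR=1/s$ is fixed.

\par\medskip\noindent\textbf{Part (v).}
Let $\eta=b=1$, $c=c_{\sI}=1/\varepsilon$, $s\beta\xi=T\ge1$ and $I_0=\varepsilon e^{-T^2/2}$. Under the plan $\alpha^*=1$, $v^*=4/s$, we have $\int S^*\le s(1+T)/4$. Hence $I^*\le I_0e^{T(1+T)/4}\le\varepsilon$, and $\OPT\le(1+16/s^2)T$.

Fix $M>0$ and suppose that some equilibrium has $J\le MT$. We derive a contradiction for large $T$ and small $\varepsilon$. From~\eqref{eq:cost} we get $\int I\le\varepsilon MT$ and $\int S(1-\alpha)=o(1)$. Also $\int j\le T\int I=o(1)$. Thus, on every interval $[t,t']$,
\begin{equation}\label{eq:balance}
\int_t^{t'}(1-S)=S_{t'}-S_t+\int_t^{t'}vS+o(1).
\end{equation}
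For $t\le T/2-1$ we have $c(1-\alpha^2)\le TI/\varepsilon\le Te^{-T}$. Comparison in~\eqref{eq:backward} then gives
\[
E_t\le Te^{-T}+\frac{4}{e^{T/2-1-t}-1},\qquad t<T/2-1 .
\]
With $t_1=T/2-2$, it follows that $\int_0^{t_1}v\le1$ for large $T$. By~\eqref{eq:balance}, $\int_0^{t_1}S\ge T/2-3-o(1)$.

On the other hand, $I_T\le I_0+T\int I\le\varepsilon(1+MT^2)$ and $\log(I_T/I_0)=T\int\alpha S-T$. So $\int S\le T/2+2+o(1)$ for large $T$. Consequently $\int_{t_1}^TS\le6$, and~\eqref{eq:balance} gives $\int_{t_1}^TvS\ge T/2-6$. By the Cauchy--Schwarz inequality,
\[
J\ge\int_{t_1}^Tv^2S\ge\frac{(T/2-6)^2}{6}>MT
\]
for large $T$, a contradiction. Since $M$ is arbitrary, $J/\OPT\to\infty$.
\end{proof}

\end{document}
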